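# Possible Parents in Maximal PDAGs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and He (2020) showed that the possible parental sets of a vertex in a maximal partially directed acyclic graph (PDAG) can be recognized locally: one only has to avoid new v-structures and directed triangles at that vertex. We give a short, self-contained proof of this theorem in full generality. It is an induction that deletes one sink at a time, and it uses no chain components, chordal graphs or orientation rules. As a by-product, the theorem yields a short proof of the completeness of Meek's rules.

## 1 INTRODUCTION

Observational data usually determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so a treatment may have several possible effects on a target. The IDA algorithm of Maathuis et al. (2009) finds these effects by listing the possible parental sets of the treatment. Background knowledge narrows the equivalence class to a subclass described by a maximal PDAG (Meek, 1995). Perković et al. (2017) tested candidate parental sets in such a graph by running Meek's rules on the whole graph. Fang and He (2020, Theorem 1) then proved that a local test is enough. Their theorem has since been used, for example, in the study of transportability (Teh, 2026), and Fang et al. (2025) developed local rules for more general pairwise knowledge.

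The test is simple, but its proof is involved. Fang and He first reduce the problem to chordal chain components (Andersson et al., 1997). They then invoke the case without background knowledge (Maathuis et al., 2009, Lemma 3.1) and a chain graph theorem of He and Geng (2008, Theorem 6). A case analysis with an inner induction identifies the edges that only Meek's second rule can orient. Finally, a conflict between orientations is shown to produce an infinite directed path. Later work builds DAGs from a maximal PDAG by maximum cardinality search (Wienöbst et al., 2021, 2023). A proof along that route would still need a decomposition theorem, the chordality of the components and the correctness of the search.

This paper argues directly from the definitions. Its contributions are the following.

- We prove the theorem of Fang and He from two elementary lemmas, using none of the results above. The case without background knowledge is included rather than assumed.
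- We deduce the completeness of Meek's rules from the theorem. The treatment is therefore self-contained even if maximal PDAGs are defined by closure under those rules.

## 2 PRELIMINARIES

This section fixes the notation and recalls the notions we borrow.

### 2.1 GRAPHS AND THEIR EXTENSIONS

Graphs are finite and simple, and each edge is either undirected or an *arrow*. A *PDAG* is such a graph with no directed cycle. We write $pa(X,\mathcal H)$, $ch(X,\mathcal H)$ and $sib(X,\mathcal H)$ for the parents, children and siblings (undirected neighbors) of $X$ in $\mathcal H$. Their union is $adj(X,\mathcal H)$, and
$$N[X]=adj(X,\mathcal H)\cup\{X\}.$$
A vertex set is *complete* if its members are pairwise adjacent. Deleting a vertex $W$ gives the graph $\mathcal H-W$. A *v-structure* collided on $B$ is a configuration $A\to B\leftarrow C$ with $A$ and $C$ distinct and non-adjacent.

An *extension* of $\mathcal H$ is a DAG that is obtained by orienting the undirected edges of $\mathcal H$ and has only the v-structures of $\mathcal H$. A *sink* of a DAG is a vertex without children. A *potential sink* of $\mathcal H$ is a sink of some extension. Building extensions by deleting such vertices is an idea of Dor and Tarsi (1992).

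### 2.2 REPRESENTING BACKGROUND KNOWLEDGE

**Definition 1 (Maximal PDAG)** *A PDAG is maximal if it has an extension and contains every arrow common to all its extensions. Thus each of its undirected edges takes each direction in some extension.*

This covers the graphs of Fang and He (2020, Section 2.2). There, $\mathcal H$ is obtained by orienting edges of the completed PDAG (CPDAG) $\mathcal G^*$ of a Markov equivalence class. The members of the class that contain all arrows of $\mathcal H$ form the *restricted Markov equivalence class*, and $\mathcal H$ is *consistent* with $\mathcal G^*$ if there is such a member. Two DAGs are Markov equivalent exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1990). Hence a consistent $\mathcal H$ has the same v-structures as $\mathcal G^*$, and its restricted class is its set of extensions. The arrows of a maximal PDAG in their sense are those shared by this class, as Definition 1 requires.

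## 3 RECOGNIZING POSSIBLE PARENTS

This section states the theorem and describes the idea of the proof. We begin with the obstruction observed by Fang and He (2020, Example 1).

**Example 1** *Let $\mathcal H$ consist of $A\to B$, $X-A$ and $X-B$. Its extensions correspond to the orders $(X,A,B)$, $(A,X,B)$ and $(A,B,X)$. Making $B$ the only parent of $X$ creates no v-structure, but it closes the triangle $X\to A\to B\to X$.*

For $\mathbf S\subseteq sib(X,\mathcal H)$, let $\mathcal H_{\mathbf S\to X}$ be the result of directing the edges between $\mathbf S$ and $X$ into $X$, and all other undirected edges at $X$ out of $X$.

**Theorem 1 (Fang and He, 2020)** *Let $X$ be a vertex of a maximal PDAG $\mathcal H$, and let $\mathbf S\subseteq sib(X,\mathcal H)$. Put*
$$\mathbf P=\mathbf S\cup pa(X,\mathcal H),\qquad \mathbf C=adj(X,\mathcal H)\setminus\mathbf P .$$
*The following are equivalent.*

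1. *Some extension $\mathcal G$ of $\mathcal H$ has $pa(X,\mathcal G)=\mathbf P$ and $ch(X,\mathcal G)=\mathbf C$.*
2. *In $\mathcal H_{\mathbf S\to X}$, every v-structure collided on $X$ is one of $\mathcal H$, and no directed triangle contains $X$.*
3. *The set $\mathbf S$ is complete, and $\mathcal H$ has no arrow from $\mathbf C$ to $\mathbf S$.*

Appendix A.1 contains the proof. The substance is that (3) implies (1). We delete potential sinks outside $\mathbf S\cup\{X\}$ for as long as we can. When none is left, the potential sinks are pairwise adjacent, which forces each sibling of a potential sink $T$ to have the same closed neighborhood as $T$. A last vertex of $\mathbf C$ could then be made a sink as well. So all of $\mathbf C$ has been deleted, and $X$ can be deleted next.

The step about neighborhoods plays the role of Dirac's (1961) theorem that a non-complete chordal graph has two non-adjacent simplicial vertices. Here it comes from following a single directed path to its end.

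## 4 RECOVERING THE COMPLETENESS OF MEEK'S RULES

This section is not used in the proof of Theorem 1. It relates Definition 1 to the way maximal PDAGs are computed. Meek's rules replace $A-B$ by $A\to B$ in four situations.

- **Rule 1:** $C\to A$, with $C$ and $B$ non-adjacent.
- **Rule 2:** $A\to C\to B$.
- **Rule 3:** $A-C\to B$ and $A-D\to B$, with $C$ and $D$ distinct and non-adjacent.
- **Rule 4:** $A-C$, $A-D$ and $C\to D\to B$, with $C$ and $B$ non-adjacent.

In each situation, $B\to A$ would force a directed cycle or a new v-structure. So applying a rule loses no extension, and no rule applies to a maximal PDAG. The converse is Meek's completeness theorem, which he proved using join trees.

**Theorem 2 (Meek, 1995)** *If a PDAG has an extension and none of the four rules applies to it, then it is maximal.*

Appendix A.2 derives this from Theorem 1. Consequently, Theorem 1 holds under either description of maximal PDAGs, with no appeal to Meek's proof.

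## 5 CONCLUDING REMARKS

The local test behind IDA with background knowledge rests on three facts: extensions are acyclic, they have no new v-structures, and they orient each undirected edge both ways. Since the proof never passes to a chain component, it treats arrows learned from data and arrows supplied as background knowledge alike. It would be interesting to know whether a similar deletion argument simplifies the local rules for graphs with hidden variables.

# Supplementary Material

## A PROOFS

Parents, children and siblings refer to $\mathcal H$ unless another graph is named.

### A.1 PROOF OF THEOREM 1

#### A.1.1 Technical Lemmas

The first lemma is the deletion step of Dor and Tarsi (1992), together with an observation that Fang and He (2020, Lemma 4) make for chordal graphs.

**Lemma 1** *Let $W$ be a potential sink of a PDAG $\mathcal H$. Every extension of $\mathcal H-W$ becomes an extension of $\mathcal H$ when $W$ is put back as a sink. If $\mathcal H$ is maximal, so is $\mathcal H-W$.*

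*Proof.* Adding a sink creates no cycle. The arrows and v-structures containing $W$ are the same as in an extension of $\mathcal H$ with sink $W$, which proves the first claim. For the second, deleting $W$ from the extensions of $\mathcal H$ gives extensions of $\mathcal H-W$, and these orient each remaining undirected edge both ways. □

If $T$ is a potential sink, then in some extension every edge at $T$ points into $T$. This has two immediate consequences.

**(a)** $T$ has no child in $\mathcal H$. Hence no extension has a v-structure of the form $T\to B\leftarrow A$.

**(b)** If two distinct vertices of $N[T]$ are non-adjacent, both are parents of $T$ in $\mathcal H$.

**Lemma 2** *Let $T$ be a potential sink of a maximal PDAG $\mathcal H$, and suppose that all potential sinks lie in $N[T]$. Let $U$ be a sibling of $T$. Then $N[U]=N[T]$. If moreover $U$ has no child, then $U$ is a potential sink.*

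*Proof.* Since $U$ is not a parent of $T$, (b) gives $N[T]\subseteq N[U]$. By maximality, some extension $\mathcal G$ contains $T\to U$.

Suppose that $W\in N[U]\setminus N[T]$. By (a), $\mathcal G$ contains $U\to W$. Continue the directed path $T\to U\to W$ in $\mathcal G$ until it reaches a sink. That sink lies in $N[T]$, so the path has an arrow $A\to B$ with $A\notin N[T]$ and $B\in N[T]$. Acyclicity gives $B\ne T$ and $T\to B$ in $\mathcal G$. Then $T\to B\leftarrow A$ contradicts (a). Thus $N[U]=N[T]$.

Now suppose that $U$ has no child in $\mathcal H$, and redirect all edges of $\mathcal G$ at $U$ into $U$. The result is acyclic and keeps the arrows of $\mathcal H$. Only $U$ gains parents, so a new v-structure would have the form $A\to U\leftarrow B$, with $A,B\in N[U]=N[T]$. By (b), $\mathcal G$ contains $A\to T\to U$ and $B\to T\to U$, so by acyclicity it already contained $A\to U\leftarrow B$. Hence the result is an extension with sink $U$. □

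#### A.1.2 Proof of the Equivalences

*Proof.* (1) ⇒ (2). The extension $\mathcal G$ contains every arrow of $\mathcal H_{\mathbf S\to X}$, and it has no directed cycle and no new v-structure.

(2) ⇒ (3). Two non-adjacent vertices of $\mathbf S$ would give a new v-structure collided on $X$. An arrow $C\to S$ from $\mathbf C$ to $\mathbf S$ would give the triangle $X\to C\to S\to X$.

(3) ⇒ (1). It suffices to find an extension in which $X$ has parental set $\mathbf P$. We use induction on the number of vertices.

Suppose first that there is a potential sink $W\notin\mathbf S\cup\{X\}$. By (a), $W\notin\mathbf P$. The graph $\mathcal H-W$ is maximal by Lemma 1 and still satisfies (3), so it has an extension in which $X$ has parental set $\mathbf P$. By Lemma 1, putting $W$ back as a sink gives the required extension.

Otherwise, all potential sinks lie in the complete set $\mathbf S\cup\{X\}$. (This case includes the one-vertex graph.) Let $T$ be one of them. Then Lemma 2 applies to $T$. Since $X$ is $T$ or a sibling of $T$, we have $N[X]=N[T]$.

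We claim that $\mathbf C=\emptyset$. If not, by acyclicity choose $U\in\mathbf C$ with no child in $\mathbf C$. By (3), $U$ has no child in $\mathbf S$. It has no child in $pa(X,\mathcal H)\cup\{X\}$ either, since that would force $U\to X$ in every extension and hence in $\mathcal H$, whereas $U\notin\mathbf P$. Thus $U$ has no child in $N[X]=N[T]$. As $U$ is adjacent to $T$ and neither is a child of the other, they are siblings. By Lemma 2, $N[U]=N[T]$, so $U$ has no child at all and is a potential sink. This contradicts $U\notin\mathbf S\cup\{X\}$.

So $\mathbf C=\emptyset$, and $X$ has no child. Therefore $X$ is a potential sink, either because $X=T$ or by Lemma 2. In an extension with sink $X$, its parental set is $adj(X,\mathcal H)=\mathbf P$. □

### A.2 PROOF OF THEOREM 2

*Proof.* Let $\mathcal H$ satisfy the hypotheses. Each $\mathcal H-W$ satisfies them too, so by induction on the number of vertices it is maximal. Given an undirected edge $T-Z$, we must find an extension containing $T\to Z$. This is immediate if $Z$ is a potential sink, and it follows from Lemma 1 if some $W\notin\{T,Z\}$ is one. It remains to rule out that $T$ is the only potential sink.

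Assume that it is. Choose a sibling $U$ of $T$ with no child among the siblings of $T$, and put $\mathbf S=sib(U,\mathcal H)\cap adj(T,\mathcal H)$. By (b), $N[T]\subseteq N[U]$. By (a), Rule 2 and the choice of $U$, no child of $U$ lies in $N[T]$. By Rule 1, every parent of $U$ does. Hence
$$\mathbf S\cup pa(U,\mathcal H)=adj(T,\mathcal H)\setminus\{U\}.$$

We check statement (3) of Theorem 1 for $U$ and $\mathbf S$ in $\mathcal H-T$. Two non-adjacent vertices of $\mathbf S$ would be parents of $T$ by (b), and Rule 3 would orient $U-T$. Next suppose that $C\to S$, where $S\in\mathbf S$ and $C\in adj(U,\mathcal H)\setminus N[T]$. Rule 1 excludes $S-T$, so $S\to T$ by (a). Rule 2 excludes $U\to C$, and $C$ is not a parent of $U$, so $U-C$. But then Rule 4 orients $U-T$. Thus (3) holds.

By Theorem 1 and Lemma 1, $\mathcal H$ has an extension $\mathcal G$ with $pa(T,\mathcal G)=pa(U,\mathcal G)\cup\{U\}$. Reverse $U\to T$ in $\mathcal G$; this is a covered edge reversal in the sense of Chickering (1995). It creates no cycle, because every other parent of $T$ in $\mathcal G$ is a parent of $U$. It creates no v-structure, because every parent of $U$ in $\mathcal G$ is adjacent to $T$. We obtain an extension in which $T$ is not a sink. Any sink of this extension is a second potential sink, a contradiction. □
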